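# Composite Logconcave Sampling with $\tilde O(\sqrt\kappa\,d^{1/4})$ Gradient Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from densities proportional to $\exp(-f-g)$ on $\mathbb R^d$, where $f$ has condition number $\kappa$ and $g$ is an arbitrary convex function accessed through a restricted Gaussian oracle. Our algorithm needs no warm start. It reaches total variation distance $\epsilon$ using, in expectation, $O(\sqrt\kappa\,d^{1/4}\log^4\frac{\kappa d}{\epsilon})$ first-order queries to $f$ and $\tilde O(\kappa d)$ oracle calls for $g$. Shen, Tian and Lee needed $\tilde O(\kappa^2d)$ of each, and the best subsequent bound, due to Liu and Chewi, is $\tilde O(\kappa\sqrt d)$ of each. Our gradient complexity is the square root of the latter for all $\kappa$ and $d$, at the price of a factor $\sqrt d$ in calls for $g$.

## 1 Introduction

The goal of this paper is to sample from
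$$\frac{d\pi}{dx}(x)\propto\exp(-f(x)-g(x)),\tag{1}$$
where $f$ is smooth and strongly convex, and $g$ is only assumed convex. Typically $f$ is a regularized negative log-likelihood, and $g$ is a sparsity penalty or the indicator of a constraint set. We use the access model of Shen, Tian and Lee [STL20]. A *first-order query* returns $(f(x),\nabla f(x))$, and $g$ is available through the following oracle.

**Definition 1 (Restricted Gaussian oracle).** For $s>0$ and $z\in\mathbb R^d$, the call $\mathcal O(s,z)$ returns an independent sample from the density proportional to $\exp(-g(x)-\frac1{2s}\|x-z\|^2)$.

The two kinds of access often have very different costs. A gradient requires a pass over the data, whereas for separable $g$ an oracle call consists of $d$ one-dimensional draws. In composite optimization, $\tilde O(\sqrt\kappa)$ gradients suffice whatever $g$ is [BT09], and gradient sliding [Lan16] saves gradients of $f$ by taking many cheap steps on $g$ between them. We obtain savings of both kinds for sampling.

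### 1.1 Our contribution

**Theorem 1.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Let $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be closed and convex, with a domain of nonempty interior. Assume that the minimizer $x^*$ of $f+g$ is known, and let $\epsilon\in(0,\frac12]$. Algorithm 1 returns a sample within total variation distance $\epsilon$ of (1). In expectation it makes*
$$O\Big(\sqrt\kappa\,d^{1/4}\log^4\frac{\kappa d}{\epsilon}\Big)\ \text{first-order queries and}\ \ O\Big(\kappa d\log^2\frac{\kappa d}{\epsilon}+\sqrt\kappa\,d^{1/4}\log^4\frac{\kappa d}{\epsilon}\Big)\ \text{calls to }\mathcal O.$$

The table compares guarantees for general convex $g$, omitting logarithms of $\kappa d/\epsilon$.

| | First-order queries | Calls to $\mathcal O$ |
|---|---|---|
| Shen, Tian, Lee [STL20] | $\kappa^2d$ | $\kappa^2d$ |
| Lee, Shen, Tian [LST21] | $\kappa d$ | $\kappa d$ |
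| Liu, Chewi [LC26] | $\kappa\sqrt d$ | $\kappa\sqrt d$ |
| **Theorem 1** | $\sqrt\kappa\,d^{1/4}$ | $\kappa d$ |

Theorem 1 improves both counts of [STL20] with no additional assumption, and halves both exponents in the best gradient bound we know of.

It does not improve the unweighted sum of the two counts over [LC26], because it calls $\mathcal O$ more often. Its total oracle cost is lower, up to logarithms, whenever a gradient costs more than $\sqrt d$ calls to $\mathcal O$. For example, in logistic regression with $N\ge d$ dense observations and a separable $g$, the cost ratio is of order $N$. We leave open whether our gradient bound can be attained with $\tilde O(\kappa\sqrt d)$ calls to $\mathcal O$.

### 1.2 Technical overview

**Smoothing at a scale independent of $\kappa$.** As in [STL20], we place $f$ and $g$ on two variables $y,x$ joined by a Gaussian of variance $\lambda$, and remove the bias by rejection. We show that $\lambda\approx1/(Ld)$ suffices. The variable $x$ is resampled often, which costs no gradients.

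**Momentum by reflection.** We borrow the outer structure of the proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang [CCLZ26]. An *anchor* $a$ is a noisy copy of $y$, with variance about $1/(L\sqrt d)$. One alternately reflects $a$ through $y$ and carries $y$ to the other side of $a$ by a kinetic process. The gradient at a second point, drawn given $a$, serves as a control variate. Their analysis requires a smooth potential and a warm start. The next three ideas remove both requirements.

**Kicks in place of bounces.** Far from equilibrium, bounces can be frequent and can distort the force. We instead apply short kicks to the velocity, at a rate that depends only weakly on the velocity. The mean force is always correct up to a small multiple of the gradient residual. We choose the rate so that relative entropy grows negligibly from *every* initial law.

**A two-particle relay.** The force error can put a negative coefficient on the control variate, which convexity does not control. Bounding this error by smoothness would lose the $\sqrt\kappa$ rate. We therefore let two particles move in turns, each serving as the other's control variate, and switch at random times. The error due to a frozen particle is then paid for by the restoring force it felt while moving.

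**From Wasserstein distance to entropy.** Couplings give a second-difference inequality for the Wasserstein distance along the chain. It shows that either entropy is dissipated or this distance becomes small. Applying it along a sequence of increasingly precise Gaussian observations turns that alternative into entropy contraction.

### 1.3 Related work

The closest result for (1) is [LC26], which implements the proximal sampler of [LST21] with step size about $1/(L\sqrt d)$. Our local sampler works at the same scale, using the two-sample rejection rule of Fan, Yuan and Chen [FYC23].

For $g=0$, the rate $\tilde O(\sqrt\kappa\,d^{1/4})$ is known from a warm start [CCLZ26, YGC26], and subpolynomial dimension dependence is possible at bounded $\kappa$ [Ope26]. These results assume that the whole potential has a Lipschitz gradient.

Exact samplers with small velocity jumps are due to Monmarché, Rousset and Zitt [MRZ20]. The use of the second derivative of the Wasserstein distance to prove accelerated entropy decay comes from Lu [Lu26]; see also [MSWW26, LL26]. Our sequence of observations is a discrete form of Eldan's stochastic localization [Eld13]. We take ideas from these papers, but the proof relies only on the standard facts in Section 2.

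### 1.4 Roadmap

Section 3 gives the algorithm and derives Theorem 1 from guarantees for its subroutines. Appendix A proves the reductions, Appendix B analyzes the relay and the local sampler, and Appendix C proves two structural lemmas.

## 2 Preliminaries

**General notation.** Norms are Euclidean, $\gamma=\mathcal N(0,I)$, and $C$ denotes an absolute constant that may change between lines.

**Functions.** For convex $L$-smooth $f$ we use
$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2.\tag{2}$$

**Distributions.** We write $\mathrm{KL}$ for relative entropy and $W_2$ for Wasserstein distance. We freely use the chain rule, data processing, Pinsker's inequality, and joint convexity of $\mathrm{KL}$ and $W_2^2$. By Brenier's theorem, the optimal coupling from a law with a density is given by a map.

**Fact 1** (see [BGL14]). *An $m$-strongly logconcave $\nu$ satisfies*
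$$\tfrac m2W_2^2(\rho,\nu)\le\mathrm{KL}(\rho\|\nu)\le\tfrac1{2m}\mathbb E_\rho\big\|\nabla\log\tfrac{d\rho}{d\nu}\big\|^2,\qquad \mathrm{Var}_\nu h\le\tfrac1m\mathbb E_\nu\|\nabla h\|^2,\qquad \mathbb E_\nu e^{h-\mathbb E_\nu h}\le e^{\mathrm{Lip}(h)^2/2m}.$$
*In particular, if $m=1$ and $\rho\propto e^{-h}\nu$, then $W_2^2(\rho,\nu)\le\mathbb E_\rho\|\nabla h\|^2$.*

**Fact 2.** $\mathrm{KL}(\rho*\mathcal N(0,I/m)\,\|\,\nu*\mathcal N(0,I/m))\le\frac m2W_2^2(\rho,\nu)$.

This is joint convexity of $\mathrm{KL}$ applied to an optimal coupling.

**Fact 3.** *Let $\Phi\ge0$ be convex on $\mathbb R^n$, with $\Phi(0)=0$ and $0<\int e^{-\Phi}<\infty$. Then $\int e^{-s\Phi}\ge s^{-n}\int e^{-\Phi}$ for $s\ge1$, and $\mathbb E\Phi\le n$ under the density proportional to $e^{-\Phi}$.*

The first claim follows from $s\Phi(z/s)\le\Phi(z)$. The second follows by differentiating the first at $s=1$.

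## 3 Algorithm

**Normalization.** Following [STL20], move the linear function $\langle\nabla f(x^*),\cdot\rangle$ from $f$ to $g$, so that $x^*$ minimizes both. Translate and subtract constants so that $x^*=0$ and $f(0)=g(0)=0$.

Fix small absolute constants $c_1,c_2$, and then a large one $C_0$. Set
$$\ell=\lceil C_0\log(\kappa d/\epsilon)\rceil,\qquad\zeta=e^{-\ell},\qquad\omega=c_2/\ell .$$
Thus $\zeta$ times any fixed polynomial in $\ell\kappa d/\epsilon$ is as small as we need. The constants $C$ do not depend on $c_2$ or $C_0$, although those hidden in $O(\cdot)$ may. Rescale space, which preserves $\kappa$ and both oracles, so that
$$L=\frac{c_1}{\ell\sqrt d},\qquad\mu=\frac L\kappa,\qquad\text{and set}\qquad\lambda=\frac1{16Ld}.$$

**Auxiliary densities.** Let $G(y)=-\log\int\exp(-g(x)-\frac1{2\lambda}\|x-y\|^2)\,dx$. This function is convex by Prékopa's theorem and is $\lambda^{-1}$-smooth. Its gradient is $(y-\hat x(y))/\lambda$, where $\hat x(y)$ is the mean of $\mathcal O(\lambda,y)$.

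For a known convex quadratic $q$ whose Hessian is a multiple of $I$, define
$$V=f+G+q,\qquad\nu^q\propto e^{-V},\qquad\nu^q_a(y)\propto e^{-V(y)-\|y-a\|^2/2}.$$
We omit the superscript when $q=0$. If $y\sim\nu^q$ and $a\sim\mathcal N(y,I)$, then $\nu_a^q$ is the law of $y$ given $a$.

One oracle call samples any density proportional to $\exp(-G(y)-\frac1{2s}\|y-z\|^2)$:
$$x\gets\mathcal O(s+\lambda,z),\qquad y\sim\mathcal N\Big(\frac{sx+\lambda z}{s+\lambda},\frac{s\lambda}{s+\lambda}I\Big).\tag{3}$$
Draws from $\nu_a^q$ are implemented by the following lemma, proved in Appendix B.5. Propositions 2–4 treat these draws as exact.

**Lemma 1 (Local sampling).** *There is a routine using $O(\ell)$ calls to each oracle whose output is within total variation $C\zeta$ of $\nu_a^q$, provided that $a$ is within distance $1/\zeta$ of the mean of $\nu_a^q$.*

### 3.1 Reduction from `Fast-Composite` to `Sweep`

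> **Algorithm 1: `Fast-Composite`.** Repeat independently until a point is returned:
> 1. Draw $y\sim\rho_0\propto\exp(-G(y)-\frac L2\|y\|^2)$ using (3).
> 2. Apply $y\gets$ `Sweep`$(y)$ a total of $\ell^2$ times, subject to the query cap in Section 3.5.
> 3. Draw $x\gets\mathcal O(\lambda,y)$ and return it with probability
> $$\exp\Big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle-\tfrac L2\|y-x\|^2-\tfrac{\lambda}{2(1+\lambda L)}\|\nabla f(x)\|^2\Big).$$

The acceptance rule is adapted from the density-ratio estimator of [STL20].

**Proposition 1.** *We have $\mathrm{KL}(\rho_0\|\nu)\le2d\log\kappa$. If $y\sim\nu$ in Line 3, the acceptance probability is at least $\frac12$, and the accepted point has law $\pi$.*

### 3.2 Reduction from `Sweep` to `Run`

Let $J=\lceil\log_2(1/\mu)\rceil\le\ell-1$ and $m_j=2^{j-J}$, so that $\mu/2<m_0\le\mu$ and $m_J=1$.

> **Algorithm 2: `Sweep`$(y)$.**
> 1. Set $q_0=0$.
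> 2. For $j=0,\dots,J$: set $y\gets$ `Run`$(y,q_j,m_j)$, draw $z_j\sim\mathcal N(y,I/m_j)$, and set $q_{j+1}=q_j+\frac{m_j}2\|\cdot-z_j\|^2$.
> 3. Return a draw from $\nu_{z_J}$.

Since $\mu+\sum_{i<j}m_i\ge m_j$, the law $\nu^{q_j}$ is $m_j$-strongly logconcave.

**Proposition 2.** *Let $\mathsf P$ be the kernel of `Sweep`. There is an absolute $c_*>0$ such that, whenever $K=\mathrm{KL}(\rho\|\nu)<\infty$,*
$$\mathrm{KL}(\rho\mathsf P\|\nu)\le\min\Big\{(1-c_*)K+\frac{c_*}{16},\ K+\zeta(1+K)\Big\}.$$
*Moreover, the input of the $j$th call to `Run`, given $z_{<j}$, has expected relative entropy at most $K+\zeta(1+K)$ with respect to $\nu^{q_j}$.*

### 3.3 Reduction from `Run` to `Relay`

> **Algorithm 3: `Run`$(y,q,m)$.**
> 1. Set $p=\frac1{10}\sqrt{m/\ell}$ and $\Gamma=p/(\lambda m)$. Draw $N\ge1$ with $\Pr(N=j)=p(1-p)^{j-1}$.
> 2. Set $X_0=y$ and draw $X_1\sim\mathcal N(y,I)$.
> 3. For $j=1,\dots,N-1$: if $j$ is odd, set $X_{j+1}=$ `Relay`$(X_{j-1},X_j,q,\Gamma)$. If $j$ is even, set $X_{j+1}=2X_j-X_{j-1}$.
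> 4. Return $X_N$ if $N$ is even, and a draw from $\nu^q_{X_N}$ otherwise.

Even terms are positions and odd terms are anchors. For the analysis, continue the sequence forever, independently of $N$. Let $K_j$ be the relative entropy of the pair $(X_{j-1},X_j)$ with respect to the law in which the position is $y\sim\nu^q$ and the anchor is $\mathcal N(y,I)$.

**Proposition 3.** *Suppose $\nu^q$ is $m$-strongly logconcave, with $m\in[\mu/2,1]$. Let the input have relative entropy $K<\infty$ with respect to $\nu^q$, and let the output have law $\rho^+$. Then $1+K_j\le(1+\zeta^3)^{j-1}(1+K)$, and*
$$\Delta:=K+\zeta^2(1+K)-\mathrm{KL}(\rho^+\|\nu^q)\ge0,\qquad mW_2^2(\rho^+,\nu^q)\le\frac K{2\ell}+C\Delta+C\omega .$$

### 3.4 Implementing `Relay`

**The schedule.** Two particles move in alternating time intervals, called *legs*. Each has a progress variable $s_i$ that increases from $0$ to $1$. Put
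$$\chi_1=s_1-1,\qquad\chi_2=s_2,\qquad\chi=\sqrt{1-\chi_1^2-\chi_2^2}.$$
During a leg of particle $i$, the pair $(\chi_i,\chi)$ rotates according to $\dot\chi_i=\chi$ and $\dot\chi=-\chi_i$, while the other progress variable stays fixed. So a leg's duration is determined by the progress value at which it ends.

To choose these values, set $\tau_0=0$, $\tau_j=2^{j-\ell-1}$ for $1\le j\le\ell$, and $\tau_{2\ell-j}=1-\tau_j$. Adjacent windows $I_j=[\tau_{j-1},\tau_j]$ have lengths within a factor of two. With independent standard exponentials $E^i_j$, let
$$S^i_j=\tau_{j-1}+|I_j|\min\{E^i_j/\ell,\,1\}.$$
For $j=2,\dots,2\ell$, particle 1 advances to $S^1_j$ and then particle 2 advances to $S^2_{j-1}$. Finally particle 1 advances to $1$, and then particle 2 does. There are $4\ell$ legs, and $s_2\le s_1$ throughout.

**The kick rate.** Apply Lemma 5 of Appendix C with $r=\omega/C$ and $\beta=r^2/(10\ell)$. It gives an explicit function $k:\mathbb R\to[1-\omega,1+\omega]$. Set $\theta=\sqrt\beta=\Theta(\ell^{-3/2})$.

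> **Algorithm 4: `Relay`$(y,a,q,\Gamma)$.**
> 1. Set $y^1=y$. Independently draw $y^2\sim\nu_a^q$, $v\sim\gamma$, and the schedule.
> 2. For each leg, let $i$ be the moving particle and $i'$ the frozen one. Query $u=\nabla f(y^{i'})$, draw $x\gets\mathcal O(\lambda,y^i)$, and run the following until the leg ends.
>    - *Flow:* $\dot y^i=v$ and $\dot v=-(y^i-a)-\nabla q(y^i)-u-(y^i-x)/\lambda$.
>    - *Resampling:* at the times of an independent Poisson process of rate $\Gamma$, redraw $x\gets\mathcal O(\lambda,y^i)$.
>    - *Kicks:* write $w=\nabla f(y^i)-u$ and $\sigma=\theta\langle v,w\rangle/\|w\|$. At rate $\|w\|k(\sigma)/\theta$ (zero if $w=0$), set $v\gets v-\theta w/\|w\|$.
> 3. Return $y^2$.

The flow is a harmonic oscillator and needs no queries. We simulate the kicks exactly by thinning from the known rate $2L\|y^1-y^2\|/\theta$, at one gradient per candidate time.

To see the purpose of the schedule, suppose that the only force were $-(y^i-a)$. Then $\chi_1(y^1-a)+\chi_2(y^2-a)+\chi v$ would be conserved, and the output would be the reflection $2a-y$.

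**Proposition 4.** *Suppose $\nu^q$ is $m$-strongly logconcave, with $m\in[\mu/2,1]$. Fix $a$, and let $\alpha,\alpha'$ be the input and output laws of `Relay`. Suppose $K=\mathrm{KL}(\alpha\|\nu_a^q)<\infty$, and put $\bar K=K+\zeta^3(1+K)$. Then $D:=\bar K-\mathrm{KL}(\alpha'\|\nu^q_a)\ge0$, and for every $b\in\mathbb R^d$,*
$$W_2^2(\alpha,\nu_b^q)+W_2^2(\alpha',\nu_b^q)\le\Big(2-\frac m4\Big)\|a-b\|^2+C(K+\omega)+\frac{4D}{\Gamma\lambda m}.\tag{4}$$
*Line 2 makes $O(\ell+K/d)$ first-order queries and $O(\ell+\Gamma)$ calls to $\mathcal O$ in expectation.*

### 3.5 Putting it all together: proof of Theorem 1

Let $\epsilon'=\epsilon/100$. We first analyze one trial of Algorithm 1 with exact local draws.

**Accuracy.** By Propositions 1 and 2, the law $\rho$ after any number of sweeps satisfies $\mathrm{KL}(\rho\|\nu)\le d\ell+1$. Let $t=\|\rho-\nu\|_{\rm TV}$, and suppose $t\ge\epsilon'$. Write $\rho-\nu=t(\rho_+-\rho_-)$, where $\rho_\pm$ has density $(\varrho-1)_\pm/t$ with respect to $\nu$, and $\varrho=d\rho/d\nu$. Since $\int_{\varrho>1}\varrho\log\varrho\,d\nu\le\mathrm{KL}(\rho\|\nu)+1$, both $\rho_\pm$ have relative entropy at most $(d\ell+3)/\epsilon'$.

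By Proposition 2, $\ell$ sweeps reduce these entropies to at most $\frac18$, so both laws end within total variation $\frac14$ of $\nu$. The second bound in Proposition 2 gives $\|\nu\mathsf P^\ell-\nu\|_{\rm TV}\le\sqrt{\ell\zeta}$. Hence, whether or not $t\ge\epsilon'$,
$$\|\rho\mathsf P^\ell-\nu\|_{\rm TV}\le t/2+\epsilon'+\sqrt{\ell\zeta}.$$
After $\ell$ such blocks the distance is at most $3\epsilon'$.

**Cost.** Charge $O(\ell)$ calls for each local draw. Step $j$ of a run is reached with probability $(1-p)^{j-1}$, and Propositions 2 and 3 give
$$\textstyle\sum_j(1-p)^{j-1}\,\mathbb E(1+K_j)=O(d\ell/p).\tag{5}$$
By Proposition 4, a run therefore costs $O(\ell/p)$ first-order queries and $O(\ell/p+1/(\lambda m))$ calls to $\mathcal O$. Summing over the geometric sequence $m_j$ and the $\ell^2$ sweeps gives expected totals
$$Q_f=O(\ell^3\sqrt{\ell/\mu})=O(\sqrt\kappa\,d^{1/4}\ell^4),\qquad Q_g=O\big(Q_f+\ell^2/(\lambda\mu)\big)=O(Q_f+\kappa d\ell^2).$$

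**Inexact local draws.** Consider an exact draw $Y\sim\nu_a^q$ whose anchor has relative entropy $H$ with respect to $\nu^q*\gamma$. Then $a-Y$ has relative entropy at most $H$ with respect to $\gamma$. By Jensen's inequality and Fact 1,
$$\mathbb E\|a-\mathrm{mean}(\nu_a^q)\|^2\le\mathbb E\|a-Y\|^2\le2d+4H.$$
Within a run $H\le K_j$, and at the end of a sweep $H=O(d\ell)$ by the proof of Proposition 2. By (5), Markov's inequality and Lemma 1, the implemented and exact trials can be coupled to disagree with probability at most $\zeta\,\mathrm{poly}(\ell\kappa d)\le\epsilon'$.

The cap in Line 2 stops the sweeps and sets $y=0$ once the counts exceed $Q_f/\epsilon'$ or $Q_g/\epsilon'$. The exact trial hits the cap with probability at most $2\epsilon'$. So the implemented trial has expected counts $O(Q_f)$ and $O(Q_g)$, and its $y$ is within total variation $6\epsilon'$ of $\nu$.

**Rejection.** By Proposition 1, each trial accepts with probability at least $\frac12-6\epsilon'\ge\frac13$. The accepted law is within $2\cdot6\epsilon'/\frac12\le\epsilon$ of $\pi$. The trials are independent, so the expected cost is at most three times that of one trial. ∎

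## A Deferred proofs from Section 3

### A.1 Proof of Proposition 1

Let $\Phi(x,y)=f(y)+g(x)+\frac1{2\lambda}\|x-y\|^2$, which satisfies the hypotheses of Fact 3 on $\mathbb R^{2d}$. Let $\Phi_0$ be the same function with $\frac L2\|y\|^2$ in place of $f(y)$. The $y$-marginals of $e^{-\Phi}$ and $e^{-\Phi_0}$ are $\nu$ and $\rho_0$, and $\Phi\le\Phi_0\le\kappa\Phi$. Hence $d\rho_0/d\nu\le\int e^{-\Phi}/\int e^{-\kappa\Phi}\le\kappa^{2d}$.

The acceptance probability is at most one by (2). If $y\sim\nu$, then $(x,y)$ has density proportional to $e^{-\Phi}$. Completing the square, the accepted pair has density proportional to
$$\exp\Big(-f(x)-g(x)-\frac{1+\lambda L}{2\lambda}\Big\|y-x+\frac{\lambda\nabla f(x)}{1+\lambda L}\Big\|^2\Big),$$
whose $x$-marginal is $\pi$.

Fact 3 gives $\mathbb E\Phi\le2d$. Thus $\mathbb E\|x-y\|^2\le4\lambda d$ and $\mathbb E\|\nabla f(y)\|^2\le2L\,\mathbb Ef(y)\le4Ld$, which imply $\mathbb E\|\nabla f(x)\|^2\le9Ld$. By convexity of $f$ and Jensen's inequality, the acceptance probability is at least $\exp(-2\lambda Ld-\frac92\lambda Ld)\ge\frac12$. ∎

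### A.2 Proof of Proposition 2

As the reference law, take $y\sim\nu$ and conditionally independent $z_j\sim\mathcal N(y,I/m_j)$. Under it, $y$ given $z_{<j}$ has law $\nu^{q_j}$, and $y$ given $z_J$ alone has law $\nu_{z_J}$.

Let $Z_j$ be the relative entropy of $z_{<j}$. Let $T_j$ be that of $(z_{<j},y)$ just before the $j$th run, with $T_{J+1}$ taken at the end of the loop. Drawing $z_j$ uses the same kernel under both laws, so it does not change the joint relative entropy. Given $z_{<j}$, the input and output of the $j$th run thus have expected relative entropies $T_j-Z_j$ and $T_{j+1}-Z_j$. Proposition 3 and Fact 2 give
$$\Delta_j:=T_j+\zeta^2(1+T_j)-T_{j+1}\ge0,\qquad Z_{j+1}-Z_j\le\frac{T_j}{4\ell}+C\Delta_j+C\omega.$$

Put $K^\sharp=K+\zeta(1+K)$ and $Z=Z_{J+1}$. Since $T_0=K$ and $J+1\le\ell$, the first inequality gives $T_j\le K^\sharp$ and $\sum_j\Delta_j\le K^\sharp-T_{J+1}\le K^\sharp-Z$. Summing the second gives
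$$Z\le\tfrac14K^\sharp+C(K^\sharp-Z)+Cc_2,\qquad\text{so}\qquad Z\le\Big(1-\frac3{4(1+C)}\Big)K^\sharp+c_2.$$
By data processing, $\mathrm{KL}(\rho\mathsf P\|\nu)\le Z\le K^\sharp$. The claims follow with $c_*=3/(8(1+C))$, for $c_2$ and $\zeta$ small enough. ∎

### A.3 Proof of Proposition 3

The reference marginal of $X_j$ is $\nu^q$ for even $j$ and $\nu^q*\gamma$ for odd $j$. Let $H_j$ and $\mathcal W_j$ be the relative entropy and squared Wasserstein distance of $X_j$ from it. Then $K_1=K$ and $\mathcal W_1\le\mathcal W_0\le2K/m$. Put $D_j=K_j+\zeta^3(1+K_j)-K_{j+1}$. We claim that $D_j\ge0$ and
$$\mathcal W_{j-1}+\mathcal W_{j+1}-2\mathcal W_j\le-\frac m4\mathcal W_j\mathbf 1_{j\text{ odd}}+R_j,\qquad R_j:=C(K_j-H_j+\omega)+\frac{4D_j}p.\tag{6}$$

*Odd $j$.* Couple $X_j$ optimally with $b\sim\nu^q*\gamma$. Apply Proposition 4 to the law of $X_{j-1}$ given $X_j=a$, whose relative entropy averages to $K_j-H_j$. Since $\nu_b^q$ averages to $\nu^q$, convexity of $W_2^2$ gives the claim.

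*Even $j$.* Reflection preserves the reference law, so $K_{j+1}=K_j$. Write $X_{j\pm1}=X_j\pm\xi$. Let $\bar y\sim\nu^q$ be the optimal image of $X_j$. Fact 1, applied given $X_j$, yields $\bar\xi\sim\gamma$ independent of $X_j$ with $\mathbb E\|\xi-\bar\xi\|^2\le2(K_j-H_j)$. Couple $X_{j\pm1}$ with $\bar y\pm\bar\xi$. The parallelogram identity gives $\mathcal W_{j-1}+\mathcal W_{j+1}\le2\mathcal W_j+4(K_j-H_j)$, proving the claim.

The bound on $K_j$ follows from $D_j\ge0$. With Fact 1, it also makes all series below converge. Averaging the left side of (6) over $j=N$ gives
$$\frac{p^2}{1-p}\mathbb E\mathcal W_N+p\mathcal W_0-\frac p{1-p}\mathcal W_1\ \ge\ -2p^2\mathcal W_0.$$
Therefore $m\,\mathbb E[\mathcal W_N;N\text{ odd}]\le8p^2\mathcal W_0+4\mathbb ER_N$. Also, (6) implies $\mathcal W_{j+1}\le2\mathcal W_j+R_j$, so $\mathbb E[\mathcal W_N;N\text{ even}]\le2\mathbb E[\mathcal W_N;N\text{ odd}]+\mathbb ER_N$. Together,
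$$m\,\mathbb E\mathcal W_N\le24p^2\mathcal W_0+13\,\mathbb ER_N\le\frac K{2\ell}+13\,\mathbb ER_N.$$

To bound $\mathbb ER_N$, note that $\mathbb ED_N/p\le2\,\mathbb E\sum_{j<N}D_j$. By telescoping,
$$0\le\mathbb E\Big[K_N-H_N+\sum_{j<N}D_j\Big]=K-\mathbb EH_N+\zeta^3\,\mathbb E\sum_{j<N}(1+K_j)\le K+\zeta^2(1+K)-\mathbb EH_N.$$
Data processing and convexity give $\mathrm{KL}(\rho^+\|\nu^q)\le\mathbb EH_N$. Thus $\Delta\ge0$ and $\mathbb ER_N\le C(\Delta+\omega)$. Finally, $W_2(\nu_a^q,\nu_b^q)\le\|a-b\|$ by Fact 1, so $W_2^2(\rho^+,\nu^q)\le\mathbb E\mathcal W_N$. ∎

## B Mixing time ingredients

Sections B.1–B.4 prove Proposition 4. Throughout this appendix $q$ is fixed and we drop it from the notation. Let $T$ be the duration of the schedule.

### B.1 The schedule

**Lemma 2.** *Every schedule has $T\le5$ and $\int_0^T\chi\,dt=2$. The values of $\chi$ at the ends of the legs sum to at most $C$.*

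*Let $B_t\in[0,B_{\max}]$ be such that on each leg, including its right endpoint, $B_t$ is a function of the current progress, the earlier legs, and randomness independent of the schedule. Let $B_t^{\rm fr}$ be its value at the end of the preceding leg, or any value in $[0,B_{\max}]$ on the first leg. Then*
$$\mathbb E\int_0^T\chi B^{\rm fr}_t\,dt\le6\ell\,\mathbb E\int_0^T\chi B_t\,dt+16\cdot2^{-\ell}B_{\max}.$$

*Proof.* On a leg of particle $i$ we have $\chi\,dt=ds_i$, so $\int\chi\,dt=2$. Since $s_2\le s_1$, we have $\chi^2\ge2s_i(1-s_i)$ for both $i$. Hence $T\le2\int_0^1(2s(1-s))^{-1/2}ds<5$. Also $\chi^2\le2\min\{s_1,1-s_2\}$, so the endpoint values are dominated by geometric series.

Call $\int\chi\,dt$ over a leg its *weight*. Consider a leg ending at $S=S^i_j\in I_j$. The next leg stays in two consecutive windows next to $I_j$, so its weight is at most $6|I_j|$.

Condition on the earlier legs and the independent randomness, and write $B(s)$ for the value at progress $s$. The variable $S$ has density $\ell\Pr(S>s)/|I_j|$ inside $I_j$, and an atom of mass $e^{-\ell}$ at $\tau_j$. So the expected contribution of the next leg is at most
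$$6|I_j|\,\mathbb EB(S)\le6\ell\int_{I_j}B(s)\Pr(S>s)\,ds+6|I_j|e^{-\ell}B_{\max}.$$
The integral is at most the expectation of $\int\chi B_t\,dt$ over the current leg. Summing covers all legs except the first and last, and each of those has weight at most $2^{1-\ell}$. ∎

### B.2 Entropy along the relay

Condition on the schedule and on the set $\mathcal T$ of Poisson resampling times. On a leg of particle $i$, let $\Pi$ be the law under which $(y^1,y^2,v)\sim\nu_a\otimes\nu_a\otimes\gamma$ and $x\sim\mathcal O(\lambda,y^i)$. Let $\mathcal K_t$ be the relative entropy of the state with respect to $\Pi$, so that $\mathcal K_0=K$. Let
$$\iota_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x\mid y^i)\,\|\,\mathcal O(\lambda,y^i)\big),$$
evaluated before any resampling at time $t$.

**Lemma 3.** *For all $t\le T$, we have $\mathcal K_t+\sum_{s\in\mathcal T,\,s\le t}\iota_s\le\bar K$.*

*Proof.* By the chain rule, redrawing $x$ lowers $\mathcal K_t$ by the conditional relative entropy of $x$ given the other variables. By convexity this is at least $\iota_t$. Discarding and redrawing $x$ at a change of legs likewise cannot increase $\mathcal K_t$.

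Now take an interval $[s,t]$ containing neither kind of event. The flow is affine, and kicks have fixed length and a rate of at most linear growth. So the process does not explode and has bounded second moments. The energy $-\log\Pi$ changes at rate $\langle v,w\rangle=\|w\|\sigma/\theta$ along the flow. A kick changes it by $\beta/2-\sigma$, and replaces $\sigma$ by $\sigma-\beta$.

Let $\varphi$ be as in Lemma 5, and put $\tilde k(\sigma)=k(\sigma+\beta)e^{-\varphi(\sigma+\beta)}$. We compare the path law $\mathbb P$ with a law $\mathbb Q$ defined backward in time. Under $\mathbb Q$, the state $z_t$ has law $\Pi$, the flow is run in reverse, and inverse kicks occur at rate $\|w\|\tilde k(\sigma)/\theta$.

For fixed kick times, the map $z_s\mapsto z_t$ is a composition of Hamiltonian flows and shears. It is therefore a bijection preserving Lebesgue measure. Writing $\rho_s$ for the density of $z_s$, and evaluating $\sigma$ just before each kick,
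$$\log\frac{d\mathbb P}{d\mathbb Q}=\log\frac{\rho_s(z_s)}{\Pi(z_t)}+\sum_{\rm kicks}\varphi(\sigma)-\int_s^t\frac{\|w\|}\theta\big(k(\sigma)-\tilde k(\sigma)\big)\,dt'.$$
Insert the energy change, take expectations, and replace the sums over kicks by their compensators. Data processing gives
$$\mathcal K_t\le\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathcal K_s+\mathbb E\int_s^t\frac{\|w\|}\theta\,\mathcal E(\sigma)\,dt',$$
with $\mathcal E$ as in (9). Lemma 5 gives $\mathcal E/\theta\le Ce^{-5\ell}/\theta\le\zeta^4$. By Fact 1,
$$(\mathbb E\|y^1-y^2\|^2)^{1/2}\le\sqrt{2d}+2\sqrt{\mathcal K_t},\tag{7}$$
so $\mathbb E\|w\|\le C(1+\mathcal K_t)$. Summing over intervals and applying Grönwall's inequality on $[0,5]$ finishes the proof. ∎

### B.3 Acceleration of the Wasserstein distance

Keep the same conditioning, fix $b$, and put $\delta=a-b$. Each $y^i_t$ has a density by Lemma 3. Let $\bar y^i_t\sim\nu_b$ be its image under the optimal map, and define the following functions of time:
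$$\phi_i=\mathbb E\|y^i-\bar y^i\|^2,\qquad\psi_i=\phi_i-\|\delta\|^2,\qquad U_i=\mathbb E\|y^i-\bar y^i-\delta\|^2,$$
$$B_i=\mathbb E\langle y^i-\bar y^i,\nabla f(y^i)-\nabla f(\bar y^i)\rangle\in[0,L\phi_i].$$

**Lemma 4.** *On a leg of particle $i$, the function $\psi_i$ is Lipschitz, and $|\psi_i'-2\langle\delta,\mathbb Ev\rangle|\le\sqrt{8\bar KU_i}$ almost everywhere. In the sense of distributions,*
$$\psi_i''+\psi_i\le-U_i-B_i-\frac m2\phi_i+4\bar K+\frac{4\iota_t}{\lambda m}+C\omega(B_1+B_2+U_1+U_2+\bar K+1).\tag{8}$$

*Proof.* Drop the index $i$. Lipschitz continuity follows from the bounded second moments. Adding the compensator of the kicks to the flow shows that $v_t-\int^tA_s\,ds$ is a square-integrable martingale, where
$$A=-(y-a)-\nabla V(y)+\frac{x-\hat x(y)}\lambda-(k(\sigma)-1)w.$$

Fix $t$. Fact 1, applied given $y_t$, yields $\bar v\sim\gamma$ independent of $y_t$ with $\mathbb E\|v_t-\bar v\|^2\le2\bar K$. We construct it from the state at time $t$ and independent randomness.

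Let $Y_s$ be the position at time $s$ of the Hamiltonian flow of $V+\frac12\|\cdot-b\|^2$ started at $(\bar y_t,\bar v)$. Then $Y_s\sim\nu_b$, and its initial acceleration is $\bar A=-(\bar y_t-b)-\nabla V(\bar y_t)$. For both signs of $s$,
$$\phi(t+s)\le\mathbb E\|y_{t+s}-Y_s\|^2,\qquad\text{with equality at }s=0.$$
At points of differentiability it follows that $\phi'(t)=2\mathbb E\langle y_t-\bar y_t,v_t-\bar v\rangle$. Cauchy–Schwarz gives the first claim.

For $s>0$, expand the same bound to second order. The martingale part of $y_{t+s}-y_t-sv_t$ has $L^2$ norm of order $s^{3/2}$ and is orthogonal to everything determined at time $t$. The process $A$ is bounded in $L^2$. Hence $2s^{-2}[\phi(t+s)-\phi(t)-s\phi'(t)]$ is uniformly bounded above. At Lebesgue points of $t\mapsto A_t\in L^2$, its upper limit as $s\downarrow0$ is at most
$$4\bar K+2\mathbb E\langle y-\bar y,A-\bar A\rangle.$$
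Integrating against a nonnegative test function and applying Fatou's lemma shows that this expression bounds $\phi''$ as a distribution.

The difference $A-\bar A$ has four terms, which contribute as follows.

1. *The anchor* contributes $-2\mathbb E\langle y-\bar y,y-\bar y-\delta\rangle=-\psi-U$.
2. *The potential* contributes at most $-B-m\phi$. Indeed, $\mathbb E\langle y-\bar y,\nabla V(y)-\nabla V(\bar y)\rangle$ is at least $m\phi$, and is at least $B$ because $G+q$ is convex.
3. *The oracle variable* contributes at most $\frac2\lambda\sqrt{\phi}\sqrt{2\lambda\iota_t}\le\frac m2\phi+\frac{4\iota_t}{\lambda m}$. Here we condition on $y$, which determines $\bar y$, and apply Fact 1 to $\mathcal O(\lambda,y)$.
4. *The kick error* contributes at most $2\omega\,\mathbb E|\langle y-\bar y,w\rangle|$, which Lemma 6 bounds by the last term of (8). ∎

### B.4 Proof of Proposition 4

Average Lemma 3 over the schedule and $\mathcal T$. The quantity $\iota_t$ depends on $\mathcal T$ only through $\mathcal T\cap[0,t)$. The Poisson compensation formula and convexity of $\mathrm{KL}$ therefore give
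$$D\ge\Gamma\,\mathbb E\int_0^T\iota_t\,dt\ge0.$$

Let $U_*$ be the squared Wasserstein distance between $\nu_b$ and the translate of $\nu_a$ by $-\delta$. Translations do not change optimal couplings, so Fact 1 gives $|\sqrt{U_i}-\sqrt{U_*}|\le\sqrt{2\bar K}$. Using $\|\delta\|^2\le2\phi_i+2U_i$ and $m\le1$, we obtain
$$U_i\le2U_*+4\bar K,\qquad U_i+\frac m2\phi_i\ge\frac{U_*}4+\frac m4\|\delta\|^2-\bar K,\qquad B_i\le B_{\max}:=CL(\|\delta\|^2+U_*+\bar K).$$

The right side of (8) is bounded, so $\psi_i'$ has bounded variation on each leg. There,
$$\chi(\psi_i''+\psi_i)=(\chi\psi_i'+\chi_i\psi_i)'.$$
Integrate this identity and sum over the legs. Both $\chi_i$ and $\psi_i$ are constant while particle $i$ is frozen. So the terms $\chi_i\psi_i$ telescope to $\psi_1(0)+\psi_2(T)$.

In the terms $\chi\psi_i'$, the part $2\chi\langle\delta,\mathbb Ev\rangle$ is continuous and vanishes at $0$ and $T$, so it cancels. By Lemmas 2 and 4, the remaining part is at most $C\sqrt{\bar K(U_*+\bar K)}\le U_*/4+C\bar K$ in absolute value.

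Now apply (8) and average. Write $B$ and $B^{\rm fr}$ for the values of $B_i$ at the moving and frozen particles. Using $\int\chi\,dt=2$ and $\chi\le1$,
$$\mathbb E[\psi_1(0)+\psi_2(T)]\le-\frac m2\|\delta\|^2-\Big(\frac14-C\omega\Big)U_*+C(\bar K+\omega)+\frac{4D}{\Gamma\lambda m}+\mathbb E\int_0^T\chi\big[C\omega B^{\rm fr}-(1-C\omega)B\big]\,dt.$$
The law of the moving particle does not depend on the future of the schedule, so Lemma 2 applies. Since $\omega\ell=c_2$ is small and $2^{-\ell}L\le\mu\le2m$, the last term is at most $C\omega(m\|\delta\|^2+U_*+\bar K)$. Its first two parts are absorbed by the negative terms. Convexity of $W_2^2$ and the bound $\bar K\le2K+\omega$ give (4).

Finally, by (7), the expected number of candidate kick times is
$$O\big(L\theta^{-1}\sqrt{d+\bar K}\big)=O\big(\sqrt{\ell(1+K/d)}\big)=O(\ell+K/d).$$
There are $4\ell$ legs and, in expectation, at most $5\Gamma$ resampling times. ∎

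### B.5 Local sampling: proof of Lemma 1

Let $\nu_{a,u}$ be $\nu_a$ with $f$ replaced by $\langle u,\cdot\rangle$. It is 1-strongly logconcave and can be sampled by (3). The routine has two steps.

1. Starting from $Y_0=a$, draw $Y_{j+1}\sim\nu_{a,\nabla f(Y_j)}$ for $j<\ell$. Set $u=\nabla f(Y_\ell)$ and $h=f-\langle u,\cdot\rangle$.
2. Draw $Y'\sim\nu_{a,u}$. Up to $3\ell$ times, draw $Y\sim\nu_{a,u}$ and return it with probability $\min\{1,e^{h(Y')-h(Y)-1/2}\}$. If all attempts fail, return $Y'$.

Let $M$ be the mean of $\nu_a$, and let $R=3\sqrt{d\ell}$. By Fact 1, a 1-strongly logconcave draw lies within $R$ of its mean except with probability $\zeta^2$. Fact 1 also shows that the mean of $\nu_{a,\nabla f(y)}$ is within $L(\|y-M\|+\sqrt d)$ of $M$. So, except with probability $\ell\zeta^2$, every step satisfies $\|Y_{j+1}-M\|\le L\|Y_j-M\|+2R$. Since $L\le1/e$ and $\|a-M\|\le1/\zeta$, this gives $\|Y_\ell-M\|\le5R$.

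On this event, the ball $\mathcal B$ of radius $5R$ about $M$ has mass at least $1-\zeta^2$ under both $\nu_a$ and $\nu_{a,u}$. On $\mathcal B$, the function $h$ is Lipschitz with constant $10LR=30c_1/\sqrt\ell$.

Let $\bar h$ be the mean of $h$ under $\nu_{a,u}$ conditioned on $\mathcal B$, and let $\mathcal G=\{y\in\mathcal B:|h(y)-\bar h|\le\frac14\}$. For small $c_1$, Fact 1 shows that this conditioned law satisfies $\Pr(\mathcal G^c)\le\zeta^2$ and $\mathbb Ee^{-2(h-\bar h)}\le2$. Jensen's inequality gives $\mathbb Ee^{-(h-\bar h)}\ge1$. Since $\nu_a\propto e^{-h}\nu_{a,u}$, Cauchy–Schwarz gives $\nu_a(\mathcal G^c)\le C\zeta$.

Except with probability $C\ell\zeta^2$, all $3\ell+1$ potential draws in step 2 lie in $\mathcal G$. In that case each acceptance probability is proportional to $e^{-h(Y)}$ and is at least $1/e$. So all attempts fail with probability at most $\zeta$, and otherwise the output has law $\nu_a$ conditioned on $\mathcal G$. ∎

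## C Structural results

The first lemma constructs a nearly constant kick rate whose entropy production is negligible at every velocity.

**Lemma 5.** *Let $0<r\le\frac1{10}$ and $0<\beta\le r^2/10$. There are explicit bounded measurable functions $k,\varphi$ on $\mathbb R$ such that $|k-1|\le Cr$ and, for all $\sigma$,*
$$\mathcal E(\sigma):=\sigma+k(\sigma)\Big[\varphi(\sigma)-\sigma+\frac\beta2-1\Big]+k(\sigma+\beta)e^{-\varphi(\sigma+\beta)}\le Ce^{-r^2/2\beta}.\tag{9}$$

*Proof.* Let $n(\sigma)=e^{-\sigma^2/2\beta}$. Define $\varphi(\sigma)$ by clipping $\sigma$ to $[-r-\beta,r+\beta]$ and subtracting $\beta/2$. For $\sigma\in(-r-\beta,r]$,
$$n(\sigma)\mathcal E(\sigma)=\sigma n(\sigma)-(kn)(\sigma)+(kn)(\sigma+\beta).\tag{10}$$
Set $k=1+2r$ on $(r,\infty)$ and $k=1-2r$ on $(-\infty,-r]$. Define $k$ on $(0,r]$ by requiring (10) to vanish there, recursing downward in steps of $\beta$. Define it on $(-r,0]$ by requiring (10) to vanish on $(-r-\beta,-\beta]$, recursing upward.

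*The bound on $k$.* Put $h=(k-1)n$ and $s=\sigma+\beta/2$. Wherever (10) vanishes,
$$|h(\sigma)-h(\sigma+\beta)|=n(\sigma)\,\big|s-1+e^{-s}-\beta/2\big|\le Cr\,|n(\sigma)-n(\sigma+\beta)|+\beta n(\sigma).$$
Sum this from a given $\sigma$, moving away from the origin until $k=1\pm2r$. Along the way $n$ decreases, and after $j$ steps it is at most $n(\sigma)e^{-j^2\beta/2}$. Hence $|k(\sigma)-1|\le Cr+\beta\sum_{j\ge0}e^{-j^2\beta/2}\le Cr$.

It remains to check (9) on $(-\beta,0]$ and outside $(-r-\beta,r]$.

*The center.* Fix $\sigma_0\in(-\beta,0]$, and sum (10) over the points of $\sigma_0+\beta\mathbb Z$ in $(-r-\beta,r]$. The left side is $n(\sigma_0)\mathcal E(\sigma_0)$, and $n(\sigma_0)\ge\frac12$. The right side telescopes to $\sum\sigma n(\sigma)$ plus two boundary terms of size at most $2n(r)$.

Extending the sum to the whole lattice changes it by at most $2rn(r)+\frac2\beta\int_r^\infty\sigma n(\sigma)\,d\sigma\le3n(r)$. By Poisson summation, the whole sum has absolute value at most
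$$C\beta^{-1/2}\sum_{j\ge1}je^{-2\pi^2j^2/\beta}\le Cn(r).$$

*The tails.* If $\sigma>r$ or $\sigma\le-r-\beta$, then $k(\sigma)=k(\sigma+\beta)=1+2r\operatorname{sign}(\sigma)$. Put $t=\varphi(\sigma+\beta)\ge\varphi(\sigma)$, so that $|t|\le1.1r$. Then
$$\mathcal E(\sigma)\le-2r|\sigma|+(1+2r)\big(\beta/2+t-1+e^{-t}\big)\le-2r^2+1.2r^2<0.\qquad∎$$

The second lemma controls the kick error. Its right side does not involve $\|\delta\|$, which is what preserves the $\sqrt\kappa$ rate.

**Lemma 6.** *Let $f$ be convex and $L$-smooth, with $L^2d\le1$. Let $(y^1,y^2)$ have relative entropy at most $K$ with respect to $\nu'\otimes\nu'$, where $\nu'$ is 1-strongly logconcave. Let $\bar y^1,\bar y^2$ be square-integrable, fix $\delta\in\mathbb R^d$, and define $U_i,B_i$ as in Appendix B.3. Then*
$$\mathbb E\big|\langle y^1-\bar y^1,\nabla f(y^1)-\nabla f(y^2)\rangle\big|\le C(B_1+B_2+U_1+U_2+K+1).$$

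*Proof.* Write $y^i-\bar y^i=\delta+\xi^i$ and $w=\nabla f(y^1)-\nabla f(y^2)$. By Fact 1, there is a coupling with $(Y^1,Y^2)\sim\nu'\otimes\nu'$ such that $\sum_i\mathbb E\|y^i-Y^i\|^2\le2K$. Thus $\mathbb E\|w\|^2\le CL^2(d+K)$, and $\mathbb E|\langle\xi^1,w\rangle|\le C(U_1+K+1)$.

For the term $\langle\delta,w\rangle$, decompose
$$\langle\delta,\nabla f(y)\rangle=h(y)+R(y),\qquad h(y)=f(y)-f(y-\delta).$$
By (2), $R\ge\|\nabla h\|^2/(2L)\ge0$. Also $\nabla h$ is $2L$-Lipschitz.

Bound $f(y^i-\delta)=f(\bar y^i+\xi^i)$ from above and $f(y^i)$ from below by expanding both at $\bar y^i$. This gives
$$R(y^i)\le\langle\delta,\nabla f(y^i)-\nabla f(\bar y^i)\rangle+\tfrac L2\|\xi^i\|^2.$$
By (2), $\mathbb E\|\nabla f(y^i)-\nabla f(\bar y^i)\|^2\le LB_i$. Substituting $\delta=y^i-\bar y^i-\xi^i$ yields
$$\mathbb ER(y^i)\le B_i+\sqrt{LB_iU_i}+\tfrac L2U_i\le2B_i+U_i.$$

It remains to bound $\mathbb E|h(y^1)-h(y^2)|$. Smoothness of $h$ gives
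$$|h(y^i)-h(Y^i)|\le R(y^i)+\tfrac32L\|y^i-Y^i\|^2.$$
The Poincaré inequality in Fact 1 gives
$$\mathbb E|h(Y^1)-h(Y^2)|\le\sqrt{2\,\mathbb E\|\nabla h(Y^1)\|^2}\le1+4L\,\mathbb ER(y^1)+16L^2K.$$
Adding these bounds proves the lemma. ∎

## References

- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- [BT09] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- [CCLZ26] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- [FYC23] J. Fan, B. Yuan, Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.
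- [Lan16] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- [LC26] L. Liu, S. Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.
- [LL26] J. Lu, Y. Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354.
- [LST21] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- [Lu26] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
- [MRZ20] P. Monmarché, M. Rousset, P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. arXiv:2008.09360.
- [MSWW26] S. Mitra, V. Srinivasan, X. Wang, A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.
- [Ope26] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
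- [STL20] R. Shen, K. Tian, Y. T. Lee. Composite logconcave sampling with a restricted Gaussian oracle. arXiv:2006.05976.
- [YGC26] B. Yuan, W. Guo, Y. Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
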